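# A Maximum-Principle Proof for the Distributed Finite-time Differentiator Under Strongly Connected Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Chen, Du and Li on the first-order *distributed finite-time differentiator* (DFD). The assumptions are theirs: the followers form a strongly connected directed graph, at least one follower measures the leader, and the leader's acceleration and the disturbances are bounded. The velocity errors and the rates of the position errors are enclosed in a box that shrinks at constant speed, and two sign checks show that they cannot leave it. The only external result used in the convergence argument is the Perron–Frobenius theorem. The proof covers every gain allowed by the original theorem, as well as smaller gains, and gives an explicit settling-time bound.

**Index Terms.** Multi-agent systems, distributed differentiator, finite-time stability, maximum principle.

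## I. Introduction

A differentiator recovers $\dot f(t)$ from real-time measurements of a signal $f(t)$. When $\ddot f$ has a known bound, Levant's super-twisting differentiator [1] does this exactly after a finite time. For this centralized algorithm and its higher-order versions, Seeber obtained closed-form gain conditions from a Lyapunov function of maximum type; see [2, Sec. 4.3] and the continuous-time work cited there.

In a multi-agent system (MAS), only some of the agents may have access to $f$. Chen, Du and Li [3] introduced the DFD for this situation and proved finite-time convergence, with explicit gains, under a strongly connected directed graph. They construct a two-part cubic Lyapunov function $V$, estimate the derivative of each part, compare the result with $V^{2/3}$ through Young's inequality and power-sum inequalities, and apply a finite-time Lyapunov lemma. An arbitrary-order extension, also based on a Lyapunov function, was given in [4]. For undirected graphs, the first-order case was treated in [5] by a quartic Lyapunov function and homogeneity, with a gain threshold defined as a supremum. More recently, a general framework based on Fenchel–Young gaps was developed in [6]. Its thresholds come from numerical optimization, and its leader-follower application is stated for undirected graphs.

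This paper makes two contributions. Firstly, the main theorem [3, Theorem 1] is proved under its original assumptions by examining one agent at one instant. No cross terms have to be absorbed, and neither homogeneity theory nor a finite-time stability lemma is needed. Secondly, the same argument gives a weaker gain condition and a bound on the velocity errors that decreases linearly to zero.

Several ingredients come from earlier work. The use of a maximum rather than a sum follows the centralized analysis of Seeber [2], which is the closest in method. Bounding the rate of the position error is also a step in the higher-order proof of [5]. Weighted maximum norms are standard for positive systems [7], and first-contact arguments are classical [8]. The observation added here is that, with Perron weights, the whole directed coupling reduces to the single inequality (10) below.

*Notations:*

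(1) $\lfloor x\rceil^a=\operatorname{sgn}(x)|x|^a$ for $a\ge0$, applied to vectors entry by entry. The map $x\mapsto\lfloor x\rceil^2$ is strictly increasing, has derivative $2|x|$, and is the inverse of $x\mapsto\lfloor x\rceil^{1/2}$.

(2) Inequalities between vectors are entrywise, and $\Gamma=\{1,\dots,n\}$.

(3) $\lambda_1(Q)$ is the smallest eigenvalue of a symmetric matrix $Q$.

## II. Necessary preparation

### A. Graph theory

For $i\ne j$, let $a_{ij}>0$ if follower $i$ receives information from follower $j$. All other $a_{ij}$ are zero. Likewise, $b_i>0$ if follower $i$ measures the leader, and $b_i=0$ otherwise. The Laplacian $L$ is defined by $(L\mathbf x)_i=\sum_j a_{ij}(x_i-x_j)$. Put

$$B=\operatorname{diag}(b_1,\dots,b_n),\qquad H=L+B.$$

The off-diagonal entries of $H$ are nonpositive. The graph is *strongly connected* if every follower can be reached from every other along a directed path. In that case $L$ and $H$ are irreducible.

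### B. Two lemmas

**Lemma 1** (Perron–Frobenius [9, Theorem 8.4.4]). *The spectral radius of an irreducible matrix with nonnegative entries is an eigenvalue, and it has a positive eigenvector.*

The gains in [3] are expressed through the following data. For a strongly connected graph, Lemma 1 applied to $sI-L^T$, with $s$ large, gives a positive left eigenvector $\mathbf w$ of $L$. Since $L\mathbf 1=\mathbf 0$, its eigenvalue is zero, so $\mathbf w^TL=\mathbf 0^T$. As in [3], normalize $\max_i w_i=1$ and set

$$W=\operatorname{diag}(\mathbf w),\qquad G=\tfrac12(WH+H^TW).$$

**Lemma 2.** *Let the graph be strongly connected, with some $b_i>0$.*

*(i) There are $\mu>0$ and $\boldsymbol\xi>\mathbf 0$ with $H\boldsymbol\xi=\mu\boldsymbol\xi$ and $\max_i\xi_i=1$. Moreover, $H$ is nonsingular.*

*(ii) $0<\lambda_1(G)\le\mu$.*

**Proof:** (i) Apply Lemma 1 to $P=sI-H$, with $s$ large, and write the spectral radius of $P$ as $s-\mu$. The normalized positive eigenvector satisfies $H\boldsymbol\xi=\mu\boldsymbol\xi$. Then $\mu\,\mathbf w^T\boldsymbol\xi=\mathbf w^TB\boldsymbol\xi>0$, so $\mu>0$. Hence $s$ exceeds the spectral radius of $P$, and $H=sI-P$ is nonsingular.

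(ii) Since $\mathbf w^TL=\mathbf 0^T$,

$$\mathbf x^TG\mathbf x=\tfrac12\sum_{i,j}w_ia_{ij}(x_i-x_j)^2+\sum_iw_ib_ix_i^2 .$$

The first sum vanishes only for constant $\mathbf x$, and the second then vanishes only for $\mathbf x=\mathbf 0$. Thus $\lambda_1(G)>0$. Finally,

$$\lambda_1(G)\,\boldsymbol\xi^T\boldsymbol\xi\le\boldsymbol\xi^TG\boldsymbol\xi=\mu\,\boldsymbol\xi^TW\boldsymbol\xi\le\mu\,\boldsymbol\xi^T\boldsymbol\xi.\qquad\blacksquare$$

Part (ii) serves only to compare the gain condition below with that of [3].

## III. Motivations

In the DFD, the position error of agent $i$ changes at the rate $r_i=z_i-k_1\lfloor y_i\rceil^{1/2}$, where $z_i$ is its velocity error and $y_i$ is its measured disagreement. Two observations suggest using $(\mathbf r,\mathbf z)$ as coordinates.

**Network effect.** If agent $i$ has the largest ratio $r_i/\xi_i$, and this ratio is positive, then $y_i$ increases. This pushes $r_i$ down.

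**Local effect.** If $z_i>r_i$, then $y_i>0$, so the switching term pushes $z_i$ down.

These are the two effects needed on the faces of a box $|r_i|,|z_i|\le\xi_i m(t)$. The proof below checks that they persist when the box shrinks at constant speed.

## IV. Distributed finite-time differentiator

### A. Problem statement

The leader has position $f(t)$. Follower $i$ has position $x_i(t)$ and obeys $\ddot x_i=u_i+\delta_i$, with known input $u_i$ and unknown disturbance $\delta_i$. The assumptions are those of [3].

**Assumption 1.** The graph of the followers is strongly connected, and $b_i>0$ for some $i$.

**Assumption 2.** $|\ddot f(t)|\le l$ for a constant $l>0$.

**Assumption 3.** $|\delta_i(t)|\le l_1$ for all $i\in\Gamma$ and a constant $l_1>0$.

Write $l_2=l+l_1$. A solution is a locally absolutely continuous function that satisfies the equations almost everywhere (a.e.), where $\lfloor0\rceil^0$ may take any value in $[-1,1]$. This includes all Filippov solutions, and uniqueness is not required.

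### B. Differentiator via relative position information

The differentiator DFD-R of [3], with gains $k_1,k_2>0$, is

$$
\begin{aligned}
\dot{\hat p}_i&=\hat q_i-k_1\lfloor y_i\rceil^{1/2},\qquad \dot{\hat q}_i=-k_2\lfloor y_i\rceil^0+u_i,\\
y_i&=\sum_j a_{ij}\big(\hat p_i-\hat p_j-(x_i-x_j)\big)+b_i\big(\hat p_i-(x_i-f)\big).
\end{aligned}\tag{1}
$$

The errors $e_i=\hat p_i-(x_i-f)$ and $z_i=\hat q_i-(\dot x_i-\dot f)$ satisfy

$$\dot{\mathbf e}=\mathbf r:=\mathbf z-k_1\lfloor\mathbf y\rceil^{1/2},\qquad \dot{\mathbf z}=-k_2\lfloor\mathbf y\rceil^0+\mathbf d,\qquad \mathbf y=H\mathbf e,\tag{2}$$

where $d_i=\ddot f-\delta_i$ and $|d_i|\le l_2$. The right-hand side grows at most linearly, so solutions extend to all $t\ge0$.

**Theorem 1.** *Let Assumptions 1–3 hold, take $\mu,\boldsymbol\xi$ from Lemma 2, and suppose that*

$$k_2>l_2,\qquad \mu k_1^2>4(k_2+l_2).\tag{3}$$

*Choose any $c$ such that*

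$$0<c\le k_2-l_2,\qquad 4(k_2+l_2+c)<\mu k_1^2.\tag{4}$$

*Then every solution of (1) satisfies $\hat p_i=x_i-f$ and $\hat q_i=\dot x_i-\dot f$ for all $i\in\Gamma$ and all $t\ge M/c$, where*

$$M=\max_{i\in\Gamma}\frac{\max\{|r_i(0)|,|z_i(0)|\}}{\xi_i}.\tag{5}$$

*In particular, this holds with $c=k_2-l_2$ for all gains allowed by [3, Theorem 1], namely*

$$k_2\ge\frac{l_2}{\rho},\qquad k_1\ge\Big(\frac{2(\gamma_0+\gamma_1)+1}{\lambda_1(G)}\Big)^{1/2}k_2^{1/2},\tag{6}$$

*where $0<\rho<1$, $\gamma_1=(1+\rho)\max_iw_i$ and $\gamma_0=(1+3\gamma_1)/(1-\rho)$.*

**Proof:** Fix $\eta>0$ and set

$$m(t)=\eta+\max\{M-ct,0\},\qquad m_i(t)=\xi_i\,m(t).\tag{7}$$

Then $m_i>0$, and $-c\le\dot m_i\le0$ a.e. We claim that

$$|r_i(t)|<m_i(t),\qquad |z_i(t)|<m_i(t)\qquad\text{for all } i\in\Gamma,\ t\ge0.\tag{8}$$

These functions are continuous, and (8) holds at $t=0$. If the claim fails, there is a first time $\tau>0$ at which one of the inequalities becomes an equality. All of them still hold non-strictly at $\tau$. Since (2) is invariant under $(\mathbf e,\mathbf z,\mathbf d)\mapsto-(\mathbf e,\mathbf z,\mathbf d)$, it suffices to exclude two cases.

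**Case 1:** $r_i(\tau)=m_i(\tau)$ for some $i$. The inequality $r_i<m_i$ says that $z_i-m_i<k_1\lfloor y_i\rceil^{1/2}$. Taking signed squares shows that the locally Lipschitz function

$$g=k_1^2y_i-\lfloor z_i-m_i\rceil^2\tag{9}$$

is positive before $\tau$ and zero at $\tau$.

At time $\tau$ we have $\mathbf r\le m\boldsymbol\xi$, with equality in entry $i$. Because the off-diagonal entries of $H$ are nonpositive,

$$(H\mathbf r)_i\ge m\,(H\boldsymbol\xi)_i=\mu m_i\qquad\text{at time }\tau.\tag{10}$$

Also, $\dot{\mathbf y}=H\mathbf r$ and $|\dot z_i-\dot m_i|\le k_2+l_2+c$ give

$$\dot g\ge k_1^2(H\mathbf r)_i-2(k_2+l_2+c)\,|z_i-m_i|\qquad\text{a.e.}$$

The right-hand side is continuous. By (10), (4) and $|z_i(\tau)|\le m_i(\tau)$, its value at $\tau$ is at least

$$\big(\mu k_1^2-4(k_2+l_2+c)\big)\,m_i(\tau)>0.$$

Hence $g$ is increasing near $\tau$, a contradiction.

**Case 2:** $|r_j(\tau)|<m_j(\tau)$ for all $j$, and $z_i(\tau)=m_i(\tau)$ for some $i$. Then $k_1\lfloor y_i\rceil^{1/2}=z_i-r_i>0$ at $\tau$, so $y_i>0$ near $\tau$. There,

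$$\dot z_i\le-(k_2-l_2)\le-c\le\dot m_i\qquad\text{a.e.}$$

Thus $m_i-z_i$ is nondecreasing near $\tau$. But it is positive before $\tau$ and zero at $\tau$, again a contradiction.

This proves (8). Letting $\eta\to0$ gives

$$|r_i(t)|,\ |z_i(t)|\le\xi_i\max\{M-ct,0\}.\tag{11}$$

For $t\ge M/c$, therefore, $\mathbf r=\mathbf z=\mathbf 0$. By (2), $\mathbf y=\mathbf 0$ and $\mathbf e=H^{-1}\mathbf y=\mathbf 0$.

Finally, suppose that (6) holds. Then $k_2>l_2$, $\gamma_1>1$ and $\gamma_0>4$. Lemma 2(ii) gives $\mu k_1^2\ge\lambda_1(G)k_1^2>11k_2$. For $c=k_2-l_2$ we have $4(k_2+l_2+c)=8k_2$, so (3) and (4) hold. $\blacksquare$

**Remark 1.** Estimate (11) also gives Lyapunov stability. Indeed, $|z_i|\le M$ and $|y_i|=|z_i-r_i|^2/k_1^2\le4M^2/k_1^2$ for all $t$, while $M\to0$ as the initial errors tend to zero. So the origin of (2) is globally finite-time stable, uniformly over the admissible disturbances.

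**Remark 2.** For $c=k_2-l_2$, condition (4) reads $k_2>l_2$ and $\mu k_1^2>8k_2$. For a single agent with $b_1=1$, this is the condition found for the discretized centralized differentiator in [2, Example 3.9]. The network enters the gain condition only through the factor $\mu$.

### C. Differentiator via absolute position information

The differentiator DFD-A of [3] is

$$\dot{\hat p}_i=\hat q_i-k_1\lfloor y_i\rceil^{1/2},\qquad \dot{\hat q}_i=-k_2\lfloor y_i\rceil^0,\qquad y_i=\sum_ja_{ij}(\hat p_i-\hat p_j)+b_i(\hat p_i-f).\tag{12}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k_1,k_2>0$ satisfy (3) with $l_2$ replaced by $l$. Then every solution of (12) satisfies $\hat p_i=f$ and $\hat q_i=\dot f$ for all $i\in\Gamma$ after a finite time.*

**Proof:** The errors $e_i=\hat p_i-f$ and $z_i=\hat q_i-\dot f$ satisfy (2) with $d_i=-\ddot f$. The proof of Theorem 1 uses the dynamics only through (2) and the bound on $|d_i|$, so it applies. $\blacksquare$

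## V. Distributed finite-time consensus controller

The consensus result of [3] follows in the same way. Let the outputs of the leader and the followers obey

$$\dot s_0=\alpha_0(t,x_0),\qquad \dot s_i=\alpha_i(t,x_i)+\beta_i(t,x_i)u_i,$$

where $x_0,x_i$ now denote the agents' states, $\alpha_0,\alpha_i$ are unknown smooth functions, and $\beta_i>0$ is known. The controller of [3] is

$$u_i=\frac{v_i-k_1\lfloor y_i\rceil^{1/2}}{\beta_i},\qquad \dot v_i=-k_2\lfloor y_i\rceil^0,\qquad y_i=\sum_ja_{ij}(s_i-s_j)+b_i(s_i-s_0).\tag{13}$$

**Theorem 3.** *Let Assumption 1 hold, and let $k_1,k_2>0$ satisfy (3) with $l_2$ replaced by $l$. Consider any closed-loop solution on $[0,\infty)$ along which $|\dot\alpha_i-\dot\alpha_0|\le l$ for all $i\in\Gamma$. Then $s_i=s_0$ for all $i\in\Gamma$ after a finite time.*

**Proof:** The variables $e_i=s_i-s_0$ and $z_i=v_i+\alpha_i-\alpha_0$ satisfy (2) with $d_i=\dot\alpha_i-\dot\alpha_0$, so the proof of Theorem 1 applies. $\blacksquare$

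## VI. Numerical example

Take two followers with $a_{12}=1$, $a_{21}=2$, $b_1=2$ and $b_2=0$. Then

$$H=\begin{bmatrix}3&-1\\-2&2\end{bmatrix},\qquad \boldsymbol\xi=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad \mathbf w=\begin{bmatrix}1\\1/2\end{bmatrix},\qquad G=\begin{bmatrix}3&-1\\-1&1\end{bmatrix},$$

so $\mu=1$ and $\lambda_1(G)=2-\sqrt2$. Let $l_2=1$ and $k_2=2$.

With the best admissible value $\rho=1/2$, condition (6) requires $k_1^2\ge52/(2-\sqrt2)\approx88.8$. Condition (3) requires only $k_1^2>12$. For $k_1=5$ one may take $c=1$. If $\mathbf e(0)=\mathbf 0$ and $\mathbf z(0)=[1,2]^T$, then $M=2$, and the estimates are exact for all $t\ge2$ under every admissible disturbance.

## VII. Conclusion

The convergence theorem of [3] has been proved under its original assumptions, and for a larger set of gains, by confining the errors to a shrinking box with Perron weights. The argument relies on the nonpositive off-diagonal entries of $L+B$ and concerns first-order differentiation. It does not address the higher orders of [4]–[6] or the more general couplings of [6].
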